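# A fully polynomial approximation scheme for multistage stochastic programs with few states and high-dimensional mean-reverting prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear multistage stochastic programs with a fixed number of state variables, whose data are driven by an exogenous process of arbitrary dimension. We assume bounded data, complete recourse and Lipschitz cost-to-go functions. The process must forget its initial state at a fixed geometric rate, except in a fixed number of directions if it is affine. We give a randomized algorithm that computes the optimal value, and a feasible policy, to expected additive error $\varepsilon$. The number of samples, linear programs and matrix operations it uses is polynomial in the horizon, $1/\varepsilon$ and the scale constants, and independent of the dimension of the process. Under the randomized exponential time hypothesis, no such scheme exists if even a single state variable is discrete.

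*Keywords:* stochastic programming, multistage, stagewise dependence, multilevel Monte Carlo, curse of dimensionality

## 1. Introduction

We consider multistage stochastic programs with two kinds of state. The first is a controlled vector in $\mathbb R^n$, such as reservoir levels. The second is an exogenous vector in $\mathbb R^m$, such as current and lagged prices at many locations. Downward, Dowson and Baucke [1] extended stochastic dual dynamic programming (SDDP) [2] to such problems by means of saddle-cuts. Their motivation was that Markov chain approximations become prohibitively large when the price process is multi-dimensional. They proved almost sure convergence, which leaves open whether any method can avoid an exponential dependence on $m$.

The known guarantees each pay exponentially for some parameter.

- Bounds for SDDP-type methods are polynomial in the horizon $T$, but their power of $1/\varepsilon$ grows with the dimension of the whole state [3; 4; 5].
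- Sampled scenario trees avoid this, but have roughly $\varepsilon^{-2T}$ scenarios [6; 7].
- Random meshes [8; 9] rely on transition densities. Lagged models do not have these, and bounds on them can be exponential in $m$.
- Recursive simulation methods [10; 11; 12] allow arbitrary dependence and are polynomial in $T$. For nonsmooth problems their bounds are exponential in a power of $1/\varepsilon$.

Fully polynomial schemes are known for a scalar state with independent noise [13].

We show that mean reversion and convexity together remove the dependence on $m$. Suppose that the process forgets its initial state at rate $\rho<1$, apart from $r$ persistent directions. Under the boundedness, recourse and Lipschitz assumptions of Section 2, accuracy $\varepsilon$ is reached in

$$\Lambda^{O\left(r+n/(1-\rho)\right)}$$

elementary steps, where $\Lambda$ is $T/\varepsilon$ multiplied by the scale constants of the problem. The dimension $m$ and the number of controls affect only the size of a step. The noise may have any distribution consistent with the assumptions, and the process may enter the constraints as well as the objective. To our knowledge, no earlier bound for this class is polynomial in $m$, $T$ and $1/\varepsilon$ simultaneously.

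The algorithm divides the horizon into blocks of logarithmic length, and uses the same noise samples in a block for every incoming state. Sharing subtrees in this way is the idea behind recombining scenario trees [14]. Two difficulties must be overcome.

First, each stage of a block may multiply the work only by a constant. A factor $\log(1/\varepsilon)$ per stage, as in the bound of [15] for nonsmooth nested expectations, would already be superpolynomial. We achieve a constant factor by combining multilevel Monte Carlo [16], applied recursively as in [17; 18], with a version of the three-point search of [19].

Second, multilevel estimators have signed weights and can amplify errors in their inputs. We arrange the recombination so that the errors of successive blocks only add.

Section 2 states the problem and its assumptions. Section 3 constructs the estimator for one block, and Section 4 gives the algorithm and the main theorem. Section 5 treats auto-regressive prices and shows that convexity cannot be dropped. Section 6 concludes.

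## 2. Formulation

The state at the end of stage $t$ is $x_t\in X=[0,1]^n$, where $n\ge1$. The control $u_t$ may have any dimension. The noise $\omega_t$ is observed at the start of the stage, and updates the exogenous state by $y_t=F_t^{\omega_t}(y_{t-1})\in\mathbb R^m$. The stage problem is

$$
\begin{aligned}
\mathbf{SP}_t:\quad V_t(x_{t-1},y_{t-1},\omega_t)=\min_{x_t,u_t}\quad & y_t^\top Q_tu_t+\mathcal V_{t+1}(x_t,y_t)\\
\text{subject to}\quad &(x_{t-1},x_t,u_t)\in P_t^{\omega_t}(y_t).
\end{aligned}
$$

Here $\mathcal V_t(x,y)=\mathbb E[V_t(x,y,\omega_t)]$ and $\mathcal V_{T+1}=0$. The optimal value of the whole problem is $\mathcal V_1(x_0,y_0)$. Deterministic costs are included by giving $y_t$ a constant coordinate.

All data are Borel measurable, and $\|\cdot\|$ is the Euclidean norm. We assume the following, for constants $K,L,R\ge1$, a rate $\rho\in(0,1)$ and an integer $0\le r\le m$.

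(A1) The noises are independent, and each can be sampled.

(A2) There are sets $\mathcal Y_0,\dots,\mathcal Y_T$ in the ball $\{\|y\|\le R\}$, with $y_0\in\mathcal Y_0$. For all $y\in\mathcal Y_{t-1}$ and all $\omega$, the set $\mathcal Y_t$ contains the closed unit ball around $F_t^\omega(y)$.

(A3) For $y\in\mathcal Y_t$, the set $P_t^\omega(y)$ is a polytope on which $x_{t-1},x_t\in X$ and $\|Q_tu_t\|\le1$. Every $x_{t-1}\in X$ admits a feasible $(x_t,u_t)$.

(A4) On $X\times\mathcal Y_t$,
$$|\mathcal V_{t+1}(x,y)-\mathcal V_{t+1}(x',y')|\le L\left(\|x-x'\|_\infty+\|y-y'\|\right).$$

(A5) One of the following holds, for every $h\ge1$ and every noise sequence.

- (a) The dynamics are affine, $F_t^\omega(y)=B_t^\omega y+b_t^\omega$. The $(r+1)$-th largest singular value of a product of $h$ consecutive matrices $B_t^{\omega_t}$ is at most $K\rho^h$. (This value is taken to be zero if $r=m$.)
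- (b) We have $r=0$, and a composition of $h$ consecutive maps $F_t^{\omega_t}$ is $K\rho^h$-Lipschitz.

The dynamics in (a) are those of [1]. By (A2) and (A3), $|\mathcal V_t|\le RT$. The usual backward induction shows that $\mathcal V_t$ is convex in $x$. We do not need concavity in $y$.

An *elementary step* is one of the following:

- drawing a noise sample, or evaluating $F_t^\omega$ or $P_t^\omega$;
- an arithmetic operation or comparison on real numbers, vectors or $m\times m$ matrices, including a singular value decomposition;
- solving a linear program formed from one stage problem, a table of previously computed values, or both.

The following lemma is our only use of (A5). It says that trajectories driven by the same noise can be merged.

**Lemma 1.** *Let $0<\delta\le1$, let $4RK\rho^h\le\delta$ and $s+h\le T$, and fix $y^\circ\in\mathcal Y_s$. For $\boldsymbol\omega=(\omega_{s+1},\dots,\omega_{s+h})$, let $\Phi(y,\boldsymbol\omega)$ be the value of $y_{s+h}$ when $y_s=y\in\mathcal Y_s$. There is a map $\Psi(y,\boldsymbol\omega)\in\mathcal Y_{s+h}$, computable in $O(h+r)$ steps, such that*
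$$\|\Psi(y,\boldsymbol\omega)-\Phi(y,\boldsymbol\omega)\|\le\delta.$$
*For each fixed $\boldsymbol\omega$, it takes at most $M=(2+4R\sqrt r/\delta)^r$ values on $\mathcal Y_s$.*

*Proof.* If $r=0$, take $\Psi(y,\boldsymbol\omega)=\Phi(y^\circ,\boldsymbol\omega)$. The error is at most $2RK\rho^h\le\delta$.

Otherwise $\Phi(\cdot,\boldsymbol\omega)$ is affine, with linear part $G$. Choose $r$ leading left singular vectors of $G$ by a fixed measurable rule, and put
$$v=\Phi(y,\boldsymbol\omega)-\Phi(y^\circ,\boldsymbol\omega)=G(y-y^\circ).$$
The component of $v$ orthogonal to these vectors has norm at most $2RK\rho^h\le\delta/2$. Discard it, and round each of the $r$ remaining coordinates to the nearest multiple of $\delta/\sqrt r$. The resulting vector $\tilde v$ is within $\delta$ of $v$. Since $\|v\|\le2R$, it takes at most $M$ values. Set $\Psi=\Phi(y^\circ,\boldsymbol\omega)+\tilde v$.

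In both cases $\Psi\in\mathcal Y_{s+h}$ by (A2). □

## 3. Estimating the value of a block

Let $f(z)$ be a function with values in $[0,1]$, and let $A\ge1$. An *$A$-estimator* of $f$ is a sequence of procedures $\hat f_\ell(z;\xi)$, indexed by levels $\ell=0,1,\dots$, with three properties:

- The only randomness is the *seed* $\xi$, a finite list of independent noise samples whose distribution depends on $\ell$ but not on $z$.
- $\mathbb E\big(\hat f_\ell(z;\xi)-f(z)\big)^2\le4^{-\ell}$ for each $z$.
- Drawing the seed and running the procedure take at most $A8^\ell$ steps.

Accuracy is required only at each $z$ separately. A union bound over a grid of arguments would cost a logarithmic factor at every stage.

We show that expectation and convex minimization each multiply $A$ by an absolute constant $C_0$. In both constructions, the number of calls to the given estimator and their levels are fixed in advance. Each call receives its own fixed part of the seed.

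**Lemma 2.** *If $g(z,\omega_t)$ has an $A$-estimator, then $f(z)=\mathbb E[g(z,\omega_t)]$ has a $C_0A$-estimator.*

*Proof.* Put $J=\ell+1$ and $\hat g_{-1}=0$. For $j=0,\dots,J$, average $9\cdot6^{J-j}$ independent copies of
$$\Delta_j=\hat g_j(z,\omega_t)-\hat g_{j-1}(z,\omega_t),$$
where the two terms share one fresh sample $\omega_t$. Let $\hat f_\ell$ be the sum of these averages.

The means telescope to $\mathbb E[\hat g_J(z,\omega_t)]$, so the bias is at most $2^{-J}$. The triangle inequality gives $\mathbb E\Delta_j^2\le9\cdot4^{-j}$, using $|g|\le1$ when $j=0$. The variance is therefore at most
$$\sum_{j=0}^J4^{-j}6^{j-J}=4^{-J}\sum_{j=0}^J(2/3)^{J-j}\le3\cdot4^{-J}.$$
The mean squared error is at most $4\cdot4^{-J}=4^{-\ell}$. The work is $O\big(\sum_j6^{J-j}A8^j\big)=O(A8^\ell)$. □

We next record a bound for medians. Suppose that each of $2p-1$ independent estimates misses an interval with probability at most $1/64$. Their median misses it only if at least $p$ of them do, which has probability at most
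$$2^{2p-1}64^{-p}=\tfrac12\,16^{-p}.\tag{1}$$

**Lemma 3.** *Suppose that $g(z,a)$ has an $A$-estimator. Suppose also that it is convex and lower semicontinuous in $a$ on a nonempty compact interval $I(z)$, whose endpoints take $O(1)$ steps to compute. Then $f(z)=\min_{a\in I(z)}g(z,a)$ has a $C_0A$-estimator.*

*Proof.* We suppress $z$. Let $a^*$ be a minimizer and let $g^*=g(a^*)$.

*The procedure.* Put $J=\ell+4$, $I=I(z)$ and $v_{-1}=1/2$. We run phases $j=0,\dots,J$ with tolerances $\gamma_j=2^{-j}$. Each phase has 15 rounds.

In a round, let $q_1,q_2,q_3$ be the points one quarter, one half and three quarters of the way along $I$. Let $e_i$ be the median of $2p_j-1$ independent calls to $\hat g_{j+3}(q_i)$, where $p_j=J-j+3$.

- If $e_1>e_2+3\gamma_j$, delete the part of $I$ to the left of $q_1$.
- Otherwise, if $e_3>e_2+3\gamma_j$, delete the part to the right of $q_3$.
- Otherwise, call the round *quiet*.

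Let $w_j$ be the value of $e_2$ in the first quiet round of the phase, or $v_{j-1}$ if there is none. Let $v_j$ be the projection of $w_j$ onto $[v_{j-1}-22\gamma_j,\ v_{j-1}+22\gamma_j]$. The output is $v_J$.

*Accurate phases.* Call phase $j$ *accurate* if all 45 of its medians are within $\gamma_j$ of the true values. Suppose that all phases up to the current one are accurate.

A left deletion in phase $j$ implies $g(q_1)>g(q_2)+\gamma_j$. By convexity, every deleted point then has value greater than $g^*+\gamma_j$. The same holds on the right. In particular, $a^*$ stays in $I$.

Consider a quiet round of phase $j$, with interval $I'$. We have $g(q_1),g(q_3)\le g(q_2)+5\gamma_j$ and $|a^*-q_2|\le2(q_2-q_1)$. Extrapolating the chord through $q_2$ from the side opposite to $a^*$ gives $g^*\ge g(q_2)-10\gamma_j$. Hence
$$|e_2-g^*|\le11\gamma_j,\qquad g\le g^*+15\gamma_j\ \text{ on }[q_1,q_3].\tag{2}$$

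We claim that every phase has a quiet round. If $I(z)$ is a single point, then all rounds are quiet. All rounds of phase 0 are also quiet, because $g$ takes values in $[0,1]$. Given a quiet round in phase $j$, consider the interval
$$E=a^*+\tfrac1{30}\big([q_1,q_3]-a^*\big)\subset I'.$$
It has length $|I'|/60$. By (2) and convexity, $g\le g^*+\gamma_{j+1}$ on $E$, so no point of $E$ is deleted in phase $j$ or $j+1$. Each deletion multiplies $|I|$ by $3/4$, and $(3/4)^{15}<1/60$. Thus phase $j+1$ has a quiet round, which proves the claim.

It follows by induction that $|v_j-g^*|\le11\gamma_j$. Indeed, the interval onto which $w_j$ is projected contains $g^*$, and $w_j$ obeys the first bound in (2).

*Mean squared error.* If $j$ is the first inaccurate phase, the projections still ensure that
$$|v_J-g^*|\le22\gamma_j+\sum_{i\ge j}22\gamma_i\le66\gamma_j.$$
Each call has a fresh seed. Conditional on its query point, a call in phase $j$ therefore errs by more than $\gamma_j$ with probability at most $1/64$. By (1), phase $j$ is inaccurate with probability at most $\frac{45}{2}16^{-p_j}$. Consequently
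$$\mathbb E(v_J-g^*)^2\le\gamma_J^2\left(121+\frac{45\cdot66^2}{2\cdot16^3}\sum_{i\ge0}4^{-i}\right)\le153\,\gamma_J^2\le4^{-\ell}.$$
The work is $O\big(\sum_j(J-j+3)A8^{j+3}\big)=O(A8^\ell)$. □

Now consider the block of stages $s+1,\dots,s+k$, started from $(x,y)\in X\times\mathcal Y_s$, with noise sequence $\boldsymbol\omega$. Impose a measurable terminal cost $H(x_{s+k},y,\boldsymbol\omega)\in[-RT,RT]$ that is convex and continuous in its first argument. Let $U(x,y)$ be the least expected sum of the stage costs and the terminal cost.

**Theorem 1.** *Assume (A1)–(A3). There is an absolute constant $C$ such that, for each $\tau\in(0,1]$, some procedure $\hat U(x,y;\xi)$ has the following properties.*

*(i) $\mathbb E\big(\hat U(x,y;\xi)-U(x,y)\big)^2\le\tau^2$ for each $(x,y)$.*

*(ii) It uses at most $C^{nk}(RT/\tau)^3$ steps, counting an evaluation of $H$ as one step.*

*(iii) It evaluates $H$ only at noise sequences from a list $\Pi(\xi)$, whose length obeys the same bound. Neither this list nor the distribution of $\xi$ depends on $x$, $y$ or $H$.*

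*Proof.* Build a record of the block one item at a time, starting from $(x,y)$. In each stage, append the noise and then the $n$ coordinates of the new state. A coordinate is allowed if the coordinates chosen so far can be completed to a feasible $(x_t,u_t)$. By (A3), the allowed values form a nonempty compact interval, which is found by two linear programs.

The value of a complete record is
$$\sum_{t=s+1}^{s+k}\min\left\{y_t^\top Q_tu:(x_{t-1},x_t,u)\in P_t^{\omega_t}(y_t)\right\}+H(x_{s+k},y,\boldsymbol\omega).$$
Define the value of a partial record backwards, by taking an expectation if the next item is a noise and a minimum if it is a coordinate. The initial record then has value $U(x,y)$. All values lie in $[-2RT,2RT]$, and we rescale this interval to $[0,1]$.

Given the noise up to stage $t$, the remaining expected cost is convex and lower semicontinuous in $x_t$. This follows by backward induction, since partial minimization over a polytope and expectations of uniformly bounded functions preserve both properties. Each function minimized over a single coordinate is, up to a constant, a partial minimum of this remaining cost plus a linear cost over a polytope. It therefore satisfies the hypotheses of Lemma 3.

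The value of a complete record is computed exactly in $O(k)$ steps. Applying Lemma 2 a total of $k$ times and Lemma 3 a total of $nk$ times gives an $O(kC_0^{(n+1)k})$-estimator of the rescaled $U$. Taking the least $\ell$ with $4RT\,2^{-\ell}\le\tau$ proves (i) and (ii).

The calls form a tree that depends only on $n$, $k$ and $\ell$. Each noise in a record reaching a leaf was copied from a fixed position in the seed. Only the state coordinates depend on earlier answers. This proves (iii). □

## 4. Proposed algorithm and complexity

Given $\varepsilon\in(0,1]$, set
$$\eta=\frac{\varepsilon}{4T},\qquad\delta=\frac\eta L,\qquad h=\left\lceil\frac{\log(4RK/\delta)}{\log(1/\rho)}\right\rceil,\qquad N=\lceil T/h\rceil.$$
Put $t_i=\min\{ih,T\}$. For $0\le i<N$, block $i$ consists of stages $t_i+1,\dots,t_{i+1}$. Let $\mathcal G$ be the grid in $X$ with spacing $1/\lceil1/\delta\rceil$, and put $p=\lceil\log_{16}(|\mathcal G|RT/\eta)\rceil$.

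We first simulate one trajectory of the exogenous process. For $i<N-1$, its value at time $t_i$ serves as $y^\circ$ in Lemma 1, which gives maps $\Phi_i$ and $\Psi_i$. We write $\hat U_i$ for the procedure of Theorem 1 on block $i$, with $\tau=\eta/8$.

The algorithm stores numbers $w_i(g,y)$ for $g\in\mathcal G$, and extends them to $X$ by their convex envelope:
$$W_i(x,y)=\min\Big\{\sum_{g\in\mathcal G}\lambda_gw_i(g,y):\ \lambda\ge0,\ \sum_g\lambda_g=1,\ \sum_g\lambda_gg=x\Big\}.\tag{3}$$
The terminal costs of the blocks are
$$H_{N-1}=0,\qquad H_i(x,y,\boldsymbol\omega)=W_{i+1}\big(x,\Psi_i(y,\boldsymbol\omega)\big)\quad(i<N-1).\tag{4}$$

**Algorithm 1:** Multilevel dynamic programming with shared noise

```
simulate one trajectory to fix the maps Ψ_i
set Y_0 = {y_0}
/* Forward pass */
for i = 0 : N-1 do
    draw 2p-1 independent seeds for Û_i
    let Π_i be the union of their lists of noise sequences
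    if i < N-1, set Y_{i+1} = { Ψ_i(y, ω) : y in Y_i, ω in Π_i }
end
/* Backward pass */
for i = N-1 : 0 do
    for y in Y_i and g in G do
        run Û_i(g, y) on each seed of block i, with terminal cost (4)
        set w_i(g, y) to the median, projected onto [-RT, RT]
    end
end
return the function W_0( . , y_0) given by (3)
```

By Theorem 1(iii), the backward pass needs $W_{i+1}(\cdot,y)$ only for $y\in Y_{i+1}$, so the algorithm is well defined. We first bound its work, in terms of
$$\Lambda=2(r+1)KLRT/\varepsilon.$$

**Lemma 4.** *Under (A1)–(A5), Algorithm 1 takes $\Lambda^{O(r+n/(1-\rho))}$ elementary steps. The implied constant is absolute.*

*Proof.* Put $S=C^{nh}(8RT/\eta)^3$. Theorem 1 gives $|\Pi_i|\le2pS$. By Lemma 1, each sequence in $\Pi_i$ contributes at most $M$ points to $Y_{i+1}$, however large $Y_i$ is. Hence $|Y_{i+1}|\le2pSM$ for every $i$.

The work in both passes, including table searches, is bounded by a fixed polynomial in $T$, $h$, $r$, $p$, $S$, $M$ and $|\mathcal G|$. Since $\log(1/\rho)\ge1-\rho$, we have $h=O(\log\Lambda/(1-\rho))$. Therefore
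$$S=\Lambda^{O(n/(1-\rho))},\qquad M=\Lambda^{O(r)},\qquad|\mathcal G|=\Lambda^{O(n)},\qquad p=O(n\log\Lambda),$$
and the bound follows. □

The error analysis needs care, because the set $Y_{i+1}$ depends on the seeds of block $i$. However, the value assigned to any given point of that set does not. This lets us treat $H_i$ as an exact terminal cost when we apply Theorem 1.

**Theorem 2.** *Under (A1)–(A5), Algorithm 1 returns, in $\Lambda^{O(r+n/(1-\rho))}$ elementary steps, a polyhedral convex function satisfying*
$$\mathbb E\max_{x\in X}\big|W_0(x,y_0)-\mathcal V_1(x,y_0)\big|\le\varepsilon.$$

*Proof.* The step count is Lemma 4. For the error, condition on the preliminary trajectory, and write $\mathcal V^i=\mathcal V_{t_i+1}$.

Use the formulas of the backward pass to define $w_i(g,y)$ and $W_i(x,y)$ for *every* $y\in\mathcal Y_{t_i}$. On $Y_i$, these functions agree with the values that the algorithm computes. The function $W_i$ depends only on the seeds of blocks $i,\dots,N-1$. In particular, $H_i$ is independent of the seeds of block $i$. By (3), it is convex and continuous in $x$ and takes values in $[-RT,RT]$.

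Let $\|\cdot\|_X$ be the supremum norm on $X$, and define
$$E_i=\sup_{y\in\mathcal Y_{t_i}}\mathbb E\big\|W_i(\cdot,y)-\mathcal V^i(\cdot,y)\big\|_X,\qquad E_N=0.$$
We will show that $E_i\le E_{i+1}+4\eta$. Fix $y\in\mathcal Y_{t_i}$, and let $U_i$ be the exact value of block $i$ with terminal cost $H_i$.

*Error inherited from later blocks.* For $i<N-1$, the function $\mathcal V^i$ is the value of block $i$ with terminal cost $\mathcal V^{i+1}(\cdot,\Phi_i(y,\boldsymbol\omega))$. The two block problems have the same feasible policies. Comparing their costs policy by policy gives
$$\big\|U_i(\cdot,y)-\mathcal V^i(\cdot,y)\big\|_X\le\mathbb E_{\boldsymbol\omega}\big\|W_{i+1}(\cdot,\Psi_i(y,\boldsymbol\omega))-\mathcal V^{i+1}(\cdot,\Phi_i(y,\boldsymbol\omega))\big\|_X.$$
Here $\boldsymbol\omega$ has the true noise distribution and is independent of all seeds. Take expectations over the seeds. By Fubini's theorem, Lemma 1 and (A4),
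$$\mathbb E\big\|U_i(\cdot,y)-\mathcal V^i(\cdot,y)\big\|_X\le E_{i+1}+L\delta=E_{i+1}+\eta.\tag{5}$$
For $i=N-1$ the left-hand side is zero, so (5) holds in that case too.

*Sampling error.* Condition on the seeds of the later blocks, which fixes $H_i$. By Theorem 1(i), each run at $(g,y)$ differs from $U_i(g,y)$ by more than $\eta$ with probability at most $1/64$. By (1) and a union bound, the probability that the median does so for some $g\in\mathcal G$ is at most
$$\tfrac12|\mathcal G|\,16^{-p}\le\frac{\eta}{2RT}.$$
Projection onto $[-RT,RT]$ cannot increase the distance to $\mathcal V^i(g,y)$, and it leaves that distance at most $2RT$. Together with (5), this gives
$$\mathbb E D\le E_{i+1}+3\eta,\qquad\text{where }D=\max_{g\in\mathcal G}|w_i(g,y)-\mathcal V^i(g,y)|.$$

*Interpolation error.* Since $\mathcal V^i(\cdot,y)$ is convex, (3) gives $W_i(x,y)\ge\mathcal V^i(x,y)-D$. Writing $x$ as a convex combination of the corners of its grid cell and using (A4) gives $W_i(x,y)\le\mathcal V^i(x,y)+D+\eta$.

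Thus $E_i\le E_{i+1}+4\eta$, and so $E_0\le4N\eta\le\varepsilon$. □

**Corollary 1.** *Assume (A1)–(A5).*

*(a) For $\alpha\in(0,1)$, the optimal value can be estimated to within $\varepsilon$, with probability at least $1-\alpha$, in $\Lambda^{O(r+n/(1-\rho))}\log(2/\alpha)$ steps.*

*(b) There is a randomized non-anticipative policy that is always feasible, has expected cost at most $\mathcal V_1(x_0,y_0)+\varepsilon$, and takes $\Lambda^{O(r+n/(1-\rho))}$ steps over the whole horizon.*

*Proof.* For (a), a run with accuracy $\varepsilon/64$ errs by more than $\varepsilon$ with probability at most $1/64$. Take the median of independent runs and apply (1).

For (b), note that the problem starting after stage $t$ from $y_t$ also satisfies (A1)–(A5). After observing $\omega_t$, run Algorithm 1 on that problem with fresh samples and accuracy $\varepsilon/(2T)$. Let $W$ be its output, with $W=0$ when $t=T$. Solve the linear program obtained from $\mathbf{SP}_t$ by substituting $W$ for $\mathcal V_{t+1}(\cdot,y_t)$. The resulting decision is feasible and satisfies
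$$y_t^\top Q_tu_t+\mathcal V_{t+1}(x_t,y_t)\le V_t(x_{t-1},y_{t-1},\omega_t)+2\|W-\mathcal V_{t+1}(\cdot,y_t)\|_X.$$
Take expectations and sum over $t$. The cost-to-go terms telescope, and the errors total at most $\varepsilon$. □

## 5. Price models and the role of convexity

### 5.1. Auto-regressive prices

Suppose that $y_t=By_{t-1}+b_t^{\omega_t}$, with $\|y_0\|,\|b_t^\omega\|\le\beta$ and $\|B^h\|\le K$ for all $h$. Vector ARMA models take this form once their lags are stacked. Suppose also that the constraints do not depend on $y$, as in [1].

Let $\mathcal Y_t$ consist of the states reachable when a disturbance of norm at most one is added in each stage. Then (A2) holds with $R=K(T+1)(\beta+1)$. Changing the initial exogenous state by $v$ changes the cost of any policy by at most $KT\|v\|$. Thus (A4) reduces to Lipschitz continuity in $x$, which is customary in complexity analyses of SDDP.

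If $\|B^h\|\le K\rho^h$, then (A5) holds with $r=0$. Both price models in [1] are of this kind. Persistent factors are also allowed. Suppose that $B$ is diagonalizable by a matrix with condition number at most $K$, that its eigenvalues lie in the closed unit disc, and that at most $r$ of them exceed $\rho$ in modulus. Then $B^h$ is within $K\rho^h$ of a matrix of rank at most $r$, so (A5) holds. Only the number of slow eigenvalues enters the exponent.

Unbounded shocks can be truncated. If $\mathbb E\|b_t^{\omega_t}\|^2\le\sigma^2$, then replacing every shock of norm greater than $\beta$ by zero changes the expected cost of any policy by at most $KT^2\sigma^2/\beta$. The theorem can then be applied to the truncated model, using its Lipschitz constant in $x$.

When the noise has a bounded number of outcomes per stage, one could simply enumerate all histories in a block. Theorem 1 is needed when the noise is continuous or has many outcomes. For example, $m$ independent binary shocks give $2^{mh}$ histories.

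### 5.2. A discrete state variable

Consider the *discrete variant* of the problem, in which $n=1$ and $x_t$ is restricted to a finite grid in $[0,1]$. Each stage and noise outcome has an explicitly given acyclic graph. The control is a path from the node of $x_{t-1}$ to the node of $x_t$, and arc costs are linear in $y_t$. Every stage problem is thus a shortest path problem.

We use the randomized exponential time hypothesis. By the sparsification lemma [20] and the usual splitting of variables, it has the following consequence. There is a constant $c$ such that no bounded-error algorithm decides, in time $2^{o(v)}$, the satisfiability of 3-CNF formulas with $v$ variables, each occurring in at most $c$ clauses.

**Theorem 3.** *Assume the randomized exponential time hypothesis. No bounded-error algorithm estimates the optimal value of the discrete variant to within $\varepsilon$ in time $\Gamma^{o(\log\log\Gamma)}$, where $\Gamma$ is the input size divided by $\varepsilon$. This holds even when $y_t=\frac12y_{t-1}+b_t^{\omega_t}$ and $\|b_t^\omega\|\le1$.*

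*Proof.* We encode the sum-check protocol [21].

*Arithmetization.* Take a formula as above. After adding $O(v)$ dummy variables, divide its variables into $k$ groups of size $\lambda=\lfloor\frac12\log_2k\rfloor$, so that $v=\Theta(k\log k)$. Identify the assignments of one group with $Z=\{0,\dots,2^\lambda-1\}$. Put $d=c\lambda2^\lambda$, and let $q\ge2kd$ be prime.

By interpolation, the indicator of each clause extends to a polynomial over $\mathbb F_q$ in at most three group variables, of degree less than $2^\lambda$ in each. The product $f$ of these polynomials has degree at most $d$ in each variable. Its sum over $Z^k$ is the number $\nu$ of satisfying assignments, modulo $q$.

Since $\nu\le2^{k\lambda}$, we have $\nu=0$ exactly when $\nu$ is divisible by each of the first $k\lambda+1$ primes $q\ge2kd$. These primes are of size $k^{O(1)}$. It suffices to test each of them.

*The program.* States are univariate polynomials over $\mathbb F_q$ of degree at most $d$, numbered as grid points. There are $q^{d+1}=2^{o(k)}$ states and $k+1$ stages.

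In stage 1 the controller chooses $g_1$ with $\sum_{a\in Z}g_1(a)=0$. In stage $i+1$ it observes a uniform $z_i\in\mathbb F_q$. If $i<k$, it then chooses $g_{i+1}$ with
$$\sum_{a\in Z}g_{i+1}(a)=g_i(z_i).$$
These choices cost nothing, and some constant polynomial is always feasible.

The price vector has coordinates $(i,a)$, for $1\le i\le k$ and $a\in\mathbb F_q$, and is zero through stage 1. In stage $i+1$ it is halved and the unit vector $(i,z_i)$ is added. In the last stage, therefore, $y_{(i,a)}=2^{i-k}\mathbf 1\{a=z_i\}$.

The last graph processes the clauses in order. Its nodes record the target $g_k(z_k)$ and a running product. For each clause, the path declares values for that clause's group variables, and multiplies the product by the clause polynomial at those values. Declaring $a$ for variable $i$ costs
$$2^{-i}\sum_{a'\ne a}y_{(i,a')}=2^{-k}\mathbf 1\{a\ne z_i\}.$$
Finishing with a product different from the target costs $2^{-k}\sum_ay_{(k,a)}=2^{-k}$. The least cost is thus zero if $g_k(z_k)=f(z_1,\dots,z_k)$, and at least $2^{-k}$ otherwise.

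*The gap.* Define
$$f_i(a)=\sum_{a'\in Z^{k-i}}f(z_1,\dots,z_{i-1},a,a').$$
If $q$ divides $\nu$, then the policy $g_i=f_i$ is feasible and costs zero.

Otherwise every feasible policy has $g_1\ne f_1$. Whenever $g_i\ne f_i$, the two polynomials agree at $z_i$ with probability at most $d/q$. If they disagree there and $i<k$, then $g_{i+1}\ne f_{i+1}$. The final target is therefore wrong with probability at least $1-kd/q\ge1/2$, and the optimal value is at least $2^{-k-1}$.

Accuracy $\varepsilon=2^{-k-3}$ separates the two cases. The instance can be built in time $2^{o(k)}$, so $\Gamma=2^{k+o(k)}$. The supposed algorithm, repeated $k^{O(1)}$ times, would decide satisfiability in time $2^{o(k\log k)}=2^{o(v)}$. This contradicts the hypothesis. □

## 6. Conclusions

For bounded Lipschitz problems with complete recourse, we have shown that a high-dimensional stagewise-dependent process need not cause a curse of dimensionality. With a fixed number of controlled states, a fixed forgetting rate and a fixed number of persistent directions, additive error $\varepsilon$ is attainable with fully polynomial work. Theorem 3 shows that, under a standard complexity hypothesis, mean reversion alone is not enough and convexity is needed as well.

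The result is a complexity guarantee. The constants in Section 3 are very large, and we do not claim that Algorithm 1 competes with SDDP in practice. The exponent also grows with $1/(1-\rho)$, so we obtain no polynomial bound when many modes revert slowly, as happens with long seasonal lags.
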